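# A Critical Condition Number for Combining Experts by Removal of Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the loss incurred when a convex combination of experts is computed by removing all the negative weights and solving again. For error covariance matrices of condition number at most κ, we prove that the worst case changes abruptly at a constant $\kappa_c$, with $16\le\kappa_c<18$. Below $\kappa_c$, the error is within a constant factor of the optimum, whatever the number of experts. Above it, the factor can be proportional to this number. As κ tends to 1, the worst relative loss is equivalent to $(\kappa-1)^4/64$.

## 1 Introduction

Linear combinations of predictors often generalize better when their weights are non-negative [1]. Guermeur and Gallinari [2] compute such weights with a very simple algorithm: solve the problem without sign constraints, discard every expert whose weight is negative, and repeat. They prove that it is optimal when all the pairs of errors have the same positive correlation. They also report that it works well in practice, although it is not optimal in general.

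This paper asks how much is lost when it is not optimal. Each removal changes the remaining weights and can make new ones negative, so the issue is whether this chain reaction can run through the whole ensemble. The algorithm and the known results are recalled in §2. We give in §3 two guarantees which do not depend on the number of experts. In §4, we characterize the condition number at which such guarantees cease to exist.

## 2 The Removal Algorithm

### 2.1 Problem and Notation

We write $x\cdot y=\sum_i x_iy_i$, without conjugation for complex vectors, and $|x|^2=\bar x\cdot x$. Inequalities between vectors are componentwise, and $x=x^+-x^-$ is the decomposition into positive and negative parts.

Let $C$ be the covariance matrix of the errors of $P$ unbiased experts, assumed positive definite. The error of the combination with weights $v$ is $Q(v)=v\cdot Cv$. Let $v^*$ and $v^{**}$ be the respective solutions of

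$$\text{Minimize } Q(v)\ \text{ subject to }\ 1_P\cdot v=1, \tag{Pb. 1}$$

$$\text{Minimize } Q(v)\ \text{ subject to }\ 1_P\cdot v=1,\ v\ge0. \tag{Pb. 2}$$

A *round* of the algorithm solves (Pb. 1) for the remaining experts, then permanently removes all those with a strictly negative weight. The output $\hat v$ is the first non-negative solution. Our only hypothesis is:

$$\text{the condition number } \lambda_{\max}(C)/\lambda_{\min}(C) \text{ is at most } \kappa. \tag{Hyp. 1}$$

Let $\Lambda_P(\kappa)$ be the supremum of the ratio $Q(\hat v)/Q(v^{**})$ over the matrices of order $P$ satisfying (Hyp. 1), and let $\Lambda(\kappa)=\sup_P\Lambda_P(\kappa)$. Convex weights satisfy $1/P\le|v|^2\le1$, so that $\Lambda_P(\kappa)\le\kappa P$. This bound would hold for any choice of convex weights.

### 2.2 Earlier Results

Besides the case treated in [2], the iteration is exact for the Euclidean projection on a simplex [3]. It is also exact when $C^{-1}$ has no positive off-diagonal entry, since it then reduces to the method of [4]. Heuristics for non-negative forecast combination are compared experimentally in [5].

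The closest recent study is that of Kosachev [6]. It concerns the rule which removes only the most negative weight, and analyses the matrices for which this rule is exact for every linear term. For the semismooth Newton method, in which removed variables may return, convergence is proved in [7] under an assumption which amounts to $\kappa<3$ after scaling. We know of no earlier bound, independent of $P$, on the loss of the algorithm of [2] when it is not exact.

## 3 Well-Conditioned Ensembles

### 3.1 A Bound Independent of the Number of Experts

An expert removed at some round had a non-negative weight at all the previous ones. We exploit this by comparing the current weights with a moving average of the past weights. Filtering the iterates to obtain a quadratic Lyapunov function is a known device for gradient methods [8].

**Theorem 1:** under (Hyp. 1) with $\kappa<16$,

$$Q(\hat v)\le\frac{30\,\kappa}{16-\kappa}\,Q(v^*).$$

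In particular, $\Lambda(\kappa)\le30\kappa/(16-\kappa)$.

Proof: see appendix B.

### 3.2 Condition Numbers Close to One

For small κ the loss is far lower than this bound, and its leading term can be computed.

**Theorem 2:** let $\varepsilon=(\kappa-1)/(\kappa+1)$. As κ tends to 1,

$$\Lambda(\kappa)=1+\varepsilon^4/4+O(\varepsilon^5).$$

Proof: see appendix C.

## 4 The Critical Condition Number

### 4.1 Cascades

We now describe chain reactions which reproduce themselves from one round to the next. Let $0<r\le1$, and let $g,\psi$ be polynomials with coefficients in $\mathbb R^p$, for some $p\ge1$. Write $g(z)/(1-rz)=\sum_{j\ge0}U_jz^j$. We call $(r,g,\psi)$ a *cascade* if

$$g(z)\cdot\psi(z)=1\quad\text{for all } z, \tag{1}$$

$$U_0<0,\qquad U_j\ge0\ \ (j\ge1),\qquad \psi(r)>0. \tag{2}$$

Informally, $U_j$ holds the weights of the experts which will be removed $j$ rounds later, and $r$ is the change of scale per round.

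The *level* of $(g,\psi)$ is $\max_{|z|=1}\left(|g(z)|^2+|\psi(z)|^2\right)$. For a cascade it is at least 2, by (1). Put $M(\kappa)=\sqrt\kappa+1/\sqrt\kappa$, and define $\kappa_c\ge1$ by

$$M(\kappa_c)=\text{infimum of the levels of all the cascades}. \tag{3}$$

**Theorem 3:**

(i) If $\kappa<\kappa_c$, then $\Lambda(\kappa)$ is finite.

(ii) If $\kappa>\kappa_c$, there is a constant $K=K(\kappa)$ such that, for every $P$, the algorithm keeps at most $K$ experts on some matrix of order $P$ satisfying (Hyp. 1). Its error is then at least $P/(\kappa K)$ times that of the plain average. Hence $P/(\kappa K)\le\Lambda_P(\kappa)\le\kappa P$.

(iii) $16\le\kappa_c<18$.

Proof: see appendix D. The bad matrices are obtained by prescribing the iterates and then interpolating, as in performance estimation [9].

### 4.2 Discussion

Table 1 gathers the results. For $\kappa\ne\kappa_c$, an intermediate growth such as $\log P$ or $\sqrt P$ is impossible.

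| Condition number | Worst-case ratio |
|---|---|
| $\kappa\to1$ | $\Lambda(\kappa)=1+(\kappa-1)^4/64+O((\kappa-1)^5)$ |
| $\kappa<16$ | $\Lambda(\kappa)\le30\kappa/(16-\kappa)$ |
| $\kappa<\kappa_c$ | $\Lambda(\kappa)<\infty$ |
| $\kappa>\kappa_c$ | $\Lambda_P(\kappa)$ is of order $P$ |

Table 1. Worst-case behaviour of the removal algorithm.

The upper bounds extend in two ways. First, Theorem 1, the upper bound of Theorem 2 and Theorem 3(i) remain true if (Hyp. 1) is imposed on the correlation matrix instead of $C$ (see appendix A). Second, adding a common error term $c\,1_P1_P^T$, $c\ge0$, leaves the iterates unchanged and adds $c$ to every error, so it cannot increase the ratio.

The model of [2] with equal variances is $I+c\,1_P1_P^T$, up to scale. By Theorem 2, a perturbation of small spectral norm ε therefore costs at most $\varepsilon^4/4+O(\varepsilon^5)$ in relative error, for any number of experts. Equicorrelated errors with arbitrary variances are not covered by this remark.

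A perturbation which is only small entry by entry gives no such protection. In Theorem 3(ii), all the entries of $C-I$ can be made arbitrarily small, at the price of a larger $K$ (Lemma 1). After adding a common term, all the correlations are as close as desired to a given $\rho\in(0,1)$, and the algorithm still keeps at most $K$ experts.

## 5 Conclusion

For a bounded condition number other than $\kappa_c$, the simultaneous removal of negative weights has two worst-case regimes. Either it is a constant-factor approximation, or it can lose almost the whole benefit of averaging. Formula (3) characterizes the boundary. We have not found its closed form, and the case $\kappa=\kappa_c$ remains open. Our negative result concerns large ensembles, and says nothing about the five experts combined in [2].

## Appendix A: Preliminaries

It is convenient to replace the constraint $1_P\cdot v=1$ by $b\cdot v=1$, for any $b>0$. We call this the problem $(C,b)$.

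Let $S_k$ be the set of experts present at round $k$, for $k=0,\dots,m$, and let $D_k=S_k\setminus S_{k+1}$ for $k<m$. Let $u_k$ be the vector supported in $S_k$ such that $Cu_k=b$ on $S_k$, and put $E_k=b\cdot u_k>0$. The weights at round $k$ are $v_k=u_k/E_k$, and their error is $Q_k=1/E_k$. Thus $v_0=v^*$ and $v_m=\hat v$. We have

$$u_j\cdot Cu_k=E_{\max(j,k)},\qquad Q_k\le Q_{k+1}\le\kappa Q_k. \tag{4}$$

The first two relations hold because the sets $S_k$ are nested. For the last one, $b\cdot v_k^+\ge1$, so $v_k^+/(b\cdot v_k^+)$ is feasible at round $k+1$ and has norm at most $|v_k|$.

Except in appendix C, we scale $C$ so that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Its principal submatrices have the same property. Since $1+\lambda^2\le M(\kappa)\lambda$ on this interval, every complex vector $x$ satisfies

$$|x|^2+|Cx|^2\le M(\kappa)\;\bar x\cdot Cx. \tag{5}$$

If Γ is a positive diagonal matrix, the change of variables $v\mapsto\Gamma^{-1}v$ shows that $(C,b)$ and $(\Gamma C\Gamma,\Gamma b)$ have the same sets $S_k$ and the same errors.

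**Lemma 1:** let $\kappa'<\kappa$, and let $N_0\ge2$ satisfy $\kappa'(N_0+1)/(N_0-1)\le\kappa$. Suppose that $C$ has condition number at most $\kappa'$, and that the integer $P$ satisfies $P_i:=Pb_i^2/|b|^2\ge N_0$ for all $i$. Then there is a problem $(C',1_P)$ satisfying (Hyp. 1) whose run is that of $(C,b)$, with each expert $i$ replaced by at most $2P_i$ experts. Its ratio is at least that of $(C,b)$. After scaling, the entries of $C'-I$ have modulus at most $\kappa/(N_0-1)$.

*Proof.* Choose integers $n_i$ of sum $P$ with $|n_i-P_i|<1$. Put $\Gamma=\mathrm{diag}(\sqrt{n_i}/b_i)$ and $A=\Gamma C\Gamma$. By the choice of $N_0$, the condition number of $A$ is at most κ.

Split $P$ coordinates into groups of sizes $n_i$. Let $V$ be the isometry mapping the $i$th basis vector to the indicator of group $i$ divided by $\sqrt{n_i}$. For an eigenvalue λ of $A$, set $C'=\lambda I+V(A-\lambda I)V^T$. Then $C'$ has the same extreme eigenvalues as $A$, with $C'V=VA$ and $V\Gamma b=1_P$.

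Since $V$ preserves signs, it maps the iterates of $(A,\Gamma b)$ to those of $(C',1_P)$. It also maps feasible non-negative weights to feasible non-negative weights with the same error. The last assertion holds for $C'/\lambda$, since $n_i\ge N_0-1$. ∎

Consequently, the ratio of any problem $(C,b)$ of condition number less than κ is at most $\Lambda(\kappa)$. The upper bounds of appendices B and C are proved directly for every $b>0$. Choosing Γ so that $\Gamma C\Gamma$ is the correlation matrix gives the extension stated in §4.2.

## Appendix B: Proof of Theorem 1

We may assume $m\ge1$. Put $x_k=v_{k+1}-v_k$, $y_k=Cx_k$, $\delta_k=Q_{k+1}-Q_k$ and $M=M(\kappa)<17/4$. There are three steps.

**1) Relations at one round.** Fix $1\le k<m$, and let $a=|v_k^-|>0$ and $e=v_k^-/a$. By (4), $v_j\cdot Cv_l=Q_{\min(j,l)}$. Hence $v_j\cdot y_k=0$ for $j\le k$, and $x_k\cdot y_k=\delta_k$.

On $S_{k+1}$, which contains the support of $v_k^+$, we have $y_k=\delta_kb$. The equality $v_k\cdot y_k=0$ thus gives $v_k^-\cdot y_k=\delta_k\,b\cdot v_k^+\ge\delta_k$. Moreover $v_{k+1}$ vanishes on $D_k$. Therefore

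$$y_k\cdot e\ge\delta_k/a,\qquad x_k\cdot e=a.$$

Define $w_1=v_0$, $w_{k+1}=\frac14w_k+\frac34v_k$ and $s_k=v_k-w_k$. Then $s_1=x_0$ and $s_{k+1}=\frac14s_k+x_k$. The vector $w_k$ is a convex combination of $v_0,\dots,v_{k-1}$, all of which are non-negative on $D_k$. Therefore

$$s_k\cdot e\le-a,\qquad s_k\cdot y_k=0.$$

**2) The norm of $s_k$ decreases.** Let $h=\frac{15}{16}s_k-\frac14x_k$. By step 1, $h\cdot e\le-\frac{19}{16}a$ and $h\cdot y_k=-\delta_k/4$. Thus

$$|y_k|^2+|h|^2=|y_k-h|^2-\frac{\delta_k}2\ge\Big(\frac{\delta_k}a+\frac{19a}{16}\Big)^2-\frac{\delta_k}2\ge\frac{17}4\delta_k .$$

By (5), $|y_k|^2+|x_k|^2\le M\delta_k$. Subtracting, then expanding the squares, we obtain

$$\Big(\frac{17}4-M\Big)\delta_k\le|h|^2-|x_k|^2=\frac{15}{16}\left(|s_k|^2-|s_{k+1}|^2\right).$$

**3) Summation.** Let $\sigma=\sqrt\kappa\in[1,4)$, so that $17-4M=(4\sigma-1)(4-\sigma)/\sigma$. By (4), $Q_1\le\kappa Q_0$ and $|s_1|^2\le\sigma\delta_0\le\sigma(\kappa-1)Q_0$. Summing step 2 over $1\le k<m$ gives

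$$\frac{Q_m}{\kappa Q_0}\le1+\frac{15(\sigma^2-1)}{4(4\sigma-1)(4-\sigma)}=\frac{30}{16-\kappa}-\frac{1+60\sigma-\sigma^2}{4(4\sigma-1)(4+\sigma)} .$$

The last fraction is positive. ∎

## Appendix C: Proof of Theorem 2

Let $J(u)=2b\cdot u-Q(u)$. Maximizing along rays gives $\max_{u\ge0}J(u)=1/Q(v^{**})$, while $J(u_m)=E_m=1/Q(\hat v)$. We assume $0<\varepsilon\le1/4$. All the implied constants are absolute.

**1) Upper bound.** Normalize so that $|b|=1$ and $C=I+H$ with $\|H\|\le\varepsilon$. We may assume $m\ge1$.

• Write $u_{k+1}-u_k=u_k^-+f_k$, where $f_k$ is supported in $S_{k+1}$. On this set $C(u_{k+1}-u_k)=0$, so $|f_k|\le\varepsilon|u_{k+1}-u_k|$, whence $|f_k|\le2\varepsilon|u_k^-|$. Since $u_{k+1}=u_k^++f_k$, we get $|u_{k+1}^-|\le2\varepsilon|u_k^-|$.

Also $|u_0|\le1/(1-\varepsilon)$ and $|u_0^-|\le|u_0-b|=|Hu_0|\le2\varepsilon$. With $\alpha=u_0^-$, it follows that

$$|u_m-u_k|=O\big((2\varepsilon)^{k+1}\big),\qquad u_m-u_0=\alpha+O(\varepsilon^2),\qquad E_m=1+O(\varepsilon).$$

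• The vector $\mu=Cu_m-b$ vanishes on $S_m$. For $u\ge0$ we thus have $\mu\cdot(u-u_m)\ge-|\mu^-|\,|u-u_m|$, and

$$J(u)=E_m-2\mu\cdot(u-u_m)-Q(u-u_m)\le E_m+\frac{|\mu^-|^2}{1-\varepsilon}.$$

On $D_k$, $\mu=C(u_m-u_k)=u_k^-+H(u_m-u_k)\ge H(u_m-u_k)$. The estimates above give $|\mu^-|\le|(H\alpha)_{D_0}|+O(\varepsilon^3)$, where the subscript denotes restriction.

• Let $a=|\alpha|$. From $0\le\alpha\cdot b=-a^2+H\alpha\cdot u_0$ and $u_0=u_0^+-\alpha$, we get

$$a^2\le\frac{|(H\alpha)_{S_1}|}{1-\varepsilon}+\varepsilon a^2 .$$

Since $|H\alpha|\le\varepsilon a$, this implies

$$|(H\alpha)_{D_0}|^2\le\varepsilon^2a^2-(1-\varepsilon)^4a^4\le\frac{\varepsilon^4}{4(1-\varepsilon)^4}.$$

The ratio $\max_{u\ge0}J(u)/E_m$ is therefore at most $1+\varepsilon^4/4+O(\varepsilon^5)$.

**2) Lower bound.** Let $s=\varepsilon(1-\varepsilon)/\sqrt2$, $t=(1-\varepsilon)s^2$, and

$$C=\begin{pmatrix}1&s&-t\\ s&1&-s\\ -t&-s&1\end{pmatrix},\qquad b=(1,\eta,\eta).$$

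We have $\|C-I\|\le\sqrt2s+t<\varepsilon$, so the condition number is less than κ. The first column of $C^{-1}$ is a positive multiple of $(1-s^2,\,-s(1-t),\,t-s^2)$. For small $\eta>0$, the first round thus removes experts 2 and 3, and $E_m=1$. But $J(1,0,t)\ge1+t^2$. Lemma 1 gives $\Lambda(\kappa)\ge1+(1-\varepsilon)^6\varepsilon^4/4$. ∎

## Appendix D: Proof of Theorem 3

We need the following converse of (5). It is Theorem 3.3 of [9] with spectral bounds $\kappa^{\pm1/2}$, a finite-dimensional form of Krein's extension theorem [10].

**Lemma 2:** let $d_0,\dots,d_n,y_0,\dots,y_n$ be real vectors with $d_j\cdot y_k=d_k\cdot y_j$. Suppose that $|d|^2+|y|^2\le M(\kappa)\,d\cdot y$ whenever $d=\sum t_kd_k$ and $y=\sum t_ky_k$, with real $t_k$. Then some symmetric matrix $C$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ satisfies $Cd_k=y_k$ for all $k$.

The next lemma shows that an approximate version of (1) is enough.

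**Lemma 3:** let $0<r_0\le r\le1$ and $\eta>0$. Suppose that the polynomials $g,\psi$ satisfy (2), have level at most $M$, and satisfy $|g\cdot\psi-1|\le\eta$ on the unit circle. Then $M(\kappa_c)\le M+c\eta$, where $c$ depends only on $r_0$.

*Proof.* A direct computation shows that

$$g_*=\Big(rz-1,\ \frac{2z}r-1\Big),\qquad \psi_*=\frac{(-2,\ r^2)}{2-r^2}+3\Big(\frac{2z}r-1,\ 1-rz\Big)$$

satisfy (1) and (2). Their level is bounded by some $M_*$ depending only on $r_0$.

Let $\theta=1+2\eta-g\cdot\psi$. By the maximum principle, $\theta(r)\ge\eta$ and $|\theta|\le3\eta$ on the unit disc. The concatenated vectors

$$\big(g,\ \sqrt\eta\,g_*\big),\qquad \big(\psi,\ \theta\psi_*/\sqrt\eta\big)\big/(1+2\eta)$$

form a cascade of level at most $M+9M_*\eta$. ∎

The proof of the theorem has four steps. Step 1 proves (ii), steps 2 and 3 prove (i), and step 4 proves (iii).

**1) A cascade produces bad ensembles.** Let $\kappa>\kappa_c$. Choose $\kappa'<\kappa$ and a cascade of level at most $M(\kappa')$. Denote its coefficients by $g_j,\psi_j$. They vanish outside $0\le j\le L$, for some $L\ge1$.

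• Fix $n>2L$, and consider vectors made of blocks of size $p$, indexed by $-L\le i\le n+L$. For $0\le k\le n$, define

$$d_k(i)=r^kg_{i-k},\qquad y_k(i)=r^k\psi_{k-i}.$$

The product $d_j\cdot y_k$ is $r^{j+k}$ times the coefficient of $z^{k-j}$ in $g\cdot\psi$. By (1), it equals $r^{2k}$ if $j=k$, and 0 otherwise.

With $\tau(z)=\sum t_kr^kz^k$, the generating functions of $d=\sum t_kd_k$ and $y=\sum t_ky_k$ are $\tau(z)g(z)$ and $\tau(z)\psi(1/z)$. Parseval's identity gives

$$|d|^2+|y|^2\le M(\kappa')\sum t_k^2r^{2k}=M(\kappa')\,d\cdot y .$$

Lemma 2 provides a matrix $C$ with spectrum in $[\kappa'^{-1/2},\kappa'^{1/2}]$ and $Cd_k=y_k$. We delete the blocks $i<0$. Since all the $d_k$ vanish there, these properties are preserved.

• For $0\le k\le n-2L$, put $u_k=\sum_{j=k}^nd_j$. This vector vanishes on the blocks $i<k$, and

$$u_k(i)=r^kU_{i-k},\qquad (Cu_k)(i)=r^i\psi(r)\qquad(k\le i\le n-L). \tag{6}$$

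Call the blocks $i>n-L$ the tail. On the tail, $d_j$ and $y_j$ vanish for $j\le n-2L$. The restrictions of $u_k$ and $Cu_k$ to the tail are therefore $r^n\xi$ and $r^n\zeta$, where ξ and ζ depend neither on $k$ nor on $n$.

Add one coordinate to the tail, replace $C$ by $C\oplus1$, and give every $u_k$ the value $r^nT$ there. Let $R$ be an orthogonal transformation of the tail which maps the new basis vector to a strictly positive vector. Fix $T$, independently of $n$, so large that $R(\xi,T)>0$ and $R(\zeta,T)>0$. Apply $R$ to the tails of the vectors, and conjugate $C$ accordingly.

Define $b>0$ as $r^i\psi(r)$ on block $i\le n-L$, and as $r^nR(\zeta,T)$ on the tail. By (2), (6) and induction on $k\le n-2L$, the vector $u_k$ is the $k$th iterate for $(C,b)$, and round $k$ removes exactly block $k$. The final experts thus belong to the blocks $i>n-2L$, tail included.

• Consider the numbers $\beta_l=r^{-2n}b_l^2$, where $l$ ranges over the coordinates. They are at least some $c_1>0$, and their sum over the final experts is at most some $c_2$, both constants being independent of $n$. Their total

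$$Z_n=|\zeta|^2+T^2+|\psi(r)|^2\sum_{j=L}^nr^{-2j}$$

tends to infinity, and $Z_{n+1}/Z_n$ is bounded.

Take $N_0$ as in Lemma 1. For large $P$, let $n$ be the largest integer with $Z_n\le c_1P/N_0$. Then $P\beta_l/Z_n\ge N_0$, and $P/Z_n$ is bounded. Lemma 1 gives a matrix of order $P$ for which at most $2c_2P/Z_n\le K$ experts are kept. Small values of $P$ are covered by the identity matrix, after increasing $K$.

Finally, $Q(\hat v)\ge\lambda_{\min}/K$ and $Q(1_P/P)\le\lambda_{\max}/P$. This proves (ii).

**2) A bad run contains a window with negligible ends.** Suppose that $\Lambda(\kappa)=\infty$. Since the ratio is at most $E_0/E_m$, this quotient is unbounded. Put $\Delta_k=E_k-E_{k+1}$, and fix $0<\eta<1$. We claim that there are a run, indices $l<n\le m$ and a number $r\in[\kappa^{-1/2},1]$ such that

$$\max\left(r^{-2l}\Delta_l,\ r^{-2n}E_n\right)\le\eta W,\qquad W=\sum_{k=l}^{n-1}r^{-2k}\Delta_k+r^{-2n}E_n. \tag{7}$$

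Choose an integer $L\ge3/\eta^2$, then an integer $N$ large in terms of $L$ and κ, then a run with $E_m\le\eta\kappa^{-N}E_0$. By (4), $m>N$, and $E_m\le\eta E_k$ for $k\le N$.

• If $\Delta_l\le\eta E_l$ for some $l\le N$, take $r=1$ and $n=m$. Then $W=E_l$, and (7) holds.

• Otherwise, $\Delta_k>\eta E_k$ for all $k\le N$. Let $\varphi_k=\log E_k$ and

$$A_l=\frac1L\sum_{j=0}^{L-1}\Big(\varphi_{l+j}-\varphi_l-\frac jL(\varphi_{l+L}-\varphi_l)\Big)\qquad(0\le l\le N-L).$$

This is a fixed linear combination of $L$ consecutive increments of φ. Its coefficients sum to zero, since it vanishes when φ is affine. In $\sum_lA_l$, all the increments therefore cancel, except at most $2L$ of them. Each has modulus at most $\log\kappa$, so the sum is bounded in terms of $L$ and κ. As $N$ is large, some $A_l$ is at least $-1$.

Take $n=l+L$, and define $r$ by $r^{-2n}E_n=r^{-2l}E_l$. By (4), $r\in[\kappa^{-1/2},1]$. Jensen's inequality gives

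$$W\ge\eta\sum_{k=l}^{n-1}r^{-2k}E_k\ge\eta L\exp(A_l)\,r^{-2l}E_l\ge r^{-2l}E_l/\eta,$$

which implies (7).

**3) Such a window is almost a cascade.** Restrict the problem to $S_l$ and renumber the rounds, so that $l=0$. Put $d_k=u_k-u_{k+1}$ for $k<n$, and $d_n=u_n$. By (4), these vectors are $C$-orthogonal, with $Q(d_k)=\Delta_k$ for $k<n$ and $Q(d_n)=E_n$. Let

$$X(z)=\sum_{k=0}^n(rz)^{-k}d_k,\qquad Y(z)=\sum_{k=0}^n(z/r)^k\,Cd_k .$$

On the unit circle, $Y=C\bar X$ and $X\cdot Y=W$. By (5), $|X|^2+|Y|^2\le M(\kappa)W$.

For each expert $i\in D_t$ with $1\le t<n$, define one component of $g$ and of ψ by

$$g^{(i)}=z^tX_i/\sqrt W,\qquad \psi^{(i)}=z^{-t}Y_i/\sqrt W .$$

These are polynomials, because $d_k(i)=0$ for $k>t$ and $(Cd_k)(i)=0$ for $k<t$. Telescoping gives

$$\sqrt W\,U^{(i)}_j=r^{j-t}\,u_{\max(t-j,0)}(i),\qquad \sqrt W\,\psi^{(i)}(r)=r^{-t}(Cu_0)(i)=r^{-t}b_i .$$

The weight of expert $i$ is negative at round $t$ and non-negative before, so (2) holds. The level is at most $M(\kappa)$.

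The omitted experts are those of $D_0$ and $S_n$. On $D_0$ we have $X=d_0$, and on $S_n$ we have $Y=(z/r)^nCu_n$. By (7), each of these two restrictions has squared norm at most $\sqrt\kappa\,\eta W$ on the unit circle. The Cauchy-Schwarz inequality gives

$$|g\cdot\psi-1|\le2\big(M(\kappa)\sqrt\kappa\,\eta\big)^{1/2}\qquad(|z|=1).$$

For small η, this shows in particular that $g$ has at least one component. Applying Lemma 3 with $r_0=\kappa^{-1/2}$ and letting η tend to 0, we obtain $M(\kappa_c)\le M(\kappa)$. Thus $\Lambda(\kappa)=\infty$ implies $\kappa\ge\kappa_c$, which is (i).

**4) Bounds on $\kappa_c$.** Theorem 1 and (ii) give $\kappa_c\ge16$. For the upper bound, take $r=1$, $a=\sqrt{3/4}$, $\lambda=\sqrt{8/11}$, and

$$g=\big(a(z-1),\ \lambda z\big),\qquad \psi=\Big(-\frac{3+z}{3a},\ \frac{2+z}{3\lambda}\Big).$$

Then $g\cdot\psi=1$. On the unit circle, with $x=\operatorname{Re}z$,

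$$|g|^2+|\psi|^2=\tfrac32(1-x)+\tfrac8{11}+\tfrac4{27}(10+6x)+\tfrac{11}{72}(5+4x).$$

The terms in $x$ cancel, and the value is less than $4.473$.

We have $U_0=(-a,0)$ and $U_j=(0,\lambda)$ for $j\ge1$. Two conditions of (2) fail: the second component of $U_0$ is zero, and the first component of $\psi(1)$ is negative.

• Subtract $\eta(1-z)$ from the second component of $g$, with $\eta>0$ small. Then $U_0=(-a,-\eta)$, and the other $U_j$ are unchanged.

• For $0<t<1$, let $B(z)=(t-z)/(1-tz)$. We have $B(1)=-1$. On the unit circle, $|B|=1$ and

$$|(1-z)(B-1)|=(1-t)\frac{|1-z|\,|1+z|}{|1-tz|}\le4(1-t).$$

Multiply the first component of ψ by a Taylor polynomial of $B$ of high degree. Its value at 1 becomes positive.

Condition (2) now holds. The first component of $g$ contains the factor $z-1$. Taking η small, $t$ close to 1 and then the degree large therefore changes $g\cdot\psi$ and the level arbitrarily little on the unit circle. Lemma 3 gives

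$$M(\kappa_c)\le4.473<19/\sqrt{18}=M(18),$$

and hence $\kappa_c<18$. ∎
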